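\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{infproblem}{Informal Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\ten}[1]{\underline{\mathbf{#1}}}
\newcommand{\cpd}[1]{[\![#1]\!]}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{One Spare Slab: An Elementary Proof of Tensor Recovery from Aggregated Views}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
A multidimensional dataset is often known only through sums taken along its different dimensions. Almutairi, Kanatsoulis, and Sidiropoulos showed that two such views determine a generic low-rank tensor, for ranks that grow quadratically with the dimensions. Their guarantee for the \textsc{Prema} model rests on a uniqueness theorem from the geometry of secant varieties. This paper gives a short, self-contained proof with the same bounds on the rank and on the number of observations. The proof identifies one subspace of matrices instead of the individual factors. A direct Jacobian computation shows that all but one of the slabs of the first view leave finitely many candidates for this subspace, and the spare slab selects the true one. The second view then determines the data by linear algebra. The uniqueness theorem is never invoked, and it follows from the same argument in a few more lines.
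\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\IEEEraisesectionheading{\section{Introduction}\label{sec:intro}}

\IEEEPARstart{A}{ggregated} data report totals in place of individual records. For example, a retailer may publish the monthly sales of each item in each store, while its supplier sees the weekly sales of each item in each region. Neither source reveals what one store sold in one week. Even together, they usually give far fewer equations than there are unknowns.

The \textsc{Prema} model of Almutairi, Kanatsoulis, and Sidiropoulos \cite{prema} closes this gap by treating the records as a tensor of low rank. The main theoretical result of their work \cite[Proposition~1]{prema} says that an optimal fit to the two views returns the true tensor almost surely. Nearly all of the difficulty lies in a theorem of Chiantini and Ottaviani \cite{co}, which is quoted to show that the first view has a unique decomposition. The proof of that theorem is a long induction on tangency properties of Segre varieties.

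This leads us to ask: {\em how much of this machinery does recovery need?} We show that it is enough to solve the following problem, and that it can be solved directly.

\begin{infproblem}[Subspace Identification]
~
\begin{itemize}
\item {\bf Given:} a few random linear combinations of $R$ unknown rank-one matrices, possibly far fewer than $R$.
\item {\bf Recover:} the span of the $R$ matrices.
\end{itemize}
\end{infproblem}

Our approach is to hold one combination in reserve. The others only have to reduce the candidates to a finite list, which is a question about the rank of one Jacobian matrix. The reserved combination is a random point of the true span, so it avoids every wrong candidate.

This paper offers the following:
\begin{itemize}
\item {\bf Simplicity:} the proof has no induction and quotes no result about tensor decompositions. Besides linear algebra, it uses the inverse function theorem and basic facts about null sets.
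\item {\bf Identifiability:} we obtain the guarantee of \cite{prema} with the same bounds, including double aggregation and missing entries in the second view.
\item {\bf Uniqueness:} as a by-product, we reprove the uniqueness bound on which \cite{prema} relies.
\end{itemize}

Section~\ref{sec:back} fixes the notation and reviews earlier proofs. Section~\ref{sec:proposed} states the result and outlines the argument, and Section~\ref{sec:con} concludes. The complete proof occupies Appendices~\ref{app:generic}--\ref{app:proof}, and the by-product is in Appendix~\ref{app:unique}.

\begin{table}[t]
\caption{Notation}
\label{tab:notation}
\centering
\begin{tabular}{c|l}
\hline\hline
Symbol & Meaning\\
\hline
$\m x$, $\m X$, $\ten X$ & Real vector, matrix, and third-order tensor\\
$\m a_r$ & Column $r$ of $\m A$\\
$\m X_k$ & Frontal slab $\ten X(:,:,k)$\\
$\m X^\dagger$ & Pseudoinverse of $\m X$\\
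$\circ$, $\circledast$ & Outer product, entrywise product\\
$\cS$ & Span of the matrices $\m a_r\m b_r^T$\\
$\cS^\star$ & Span of the matrices $\m a_r^\star\m b_r^{\star T}$\\
\hline\hline
\end{tabular}
\end{table}

\section{Background \& Related Work}
\label{sec:back}
We first recall the tensor model and the recovery problem, and then place our argument among the known ones. The notation is collected in Table~\ref{tab:notation}.

\subsection{Tensor Algebra}

\noindent{\bf Tensor decomposition:}
For $\m A\in\R^{I\times R}$, $\m B\in\R^{J\times R}$, and $\m D=(d_{\ell r})\in\R^{L\times R}$, write
\[
\ten Y=\cpd{\m A,\m B,\m D}=\sum_{r=1}^R\m a_r\circ\m b_r\circ\m d_r .
\]
When $R$ is minimal, this is a canonical polyadic decomposition (CPD). The frontal slabs of $\ten Y$ are
\begin{equation}\label{eq:slab}
\m Y_\ell=\sum_{r=1}^R d_{\ell r}\,\m a_r\m b_r^T\ \in\ \cS:=\spn\{\m a_r\m b_r^T\}_{r=1}^R .
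\end{equation}
Starred symbols always refer to a competing decomposition with $R$ terms, some of which may be zero.

\vspace{3pt}
\noindent{\bf CPD uniqueness:}
The proof in \cite{prema} starts from the following theorem. Ours does not use it.

\begin{theorem}[\cite{co}]\label{thm:unique}
Let $I,J,L\ge2$ and $R\le\frac1{16}\min\{IJ,IL,JL\}$. For almost every $(\m A,\m B,\m D)$, all decompositions of $\cpd{\m A,\m B,\m D}$ into $R$ terms have the same terms, up to order.
\end{theorem}

\noindent{\bf Generic factors:}
``Almost every'' refers to Lebesgue measure. The zero set of a nonzero polynomial is null. Hence a matrix with polynomial entries that has full column rank at one point has full column rank almost everywhere.

\subsection{Disaggregation Problem}
The target is $\ten X=\cpd{\m A,\m B,\m C}\in\R^{I\times J\times K}$. The aggregation matrices $\m U\in\R^{I_u\times I}$, $\m V\in\R^{J_v\times J}$, and $\m W\in\R^{K_w\times K}$ are fixed and known. They produce a temporal and a contemporaneous view,
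\[
\ten Y^t=\cpd{\m A,\m B,\m{WC}},\qquad
\ten Y^c=\cpd{\m{UA},\m{VB},\m C}.
\]
As in \cite[Proposition~1]{prema}, all of $\ten Y^t$ is observed, and a binary tensor $\ten\Omega^c$ marks the observed entries of $\ten Y^c$. \textsc{Prema} selects factors $(\m A^\star,\m B^\star,\m C^\star)$ with $R$ columns that minimize
\begin{equation}\label{eq:cost}
\begin{aligned}
&\|\ten Y^t-\cpd{\m A^\star,\m B^\star,\m{WC}^\star}\|_F^2\\
&\quad+\|\ten\Omega^c\circledast(\ten Y^c-\cpd{\m{UA}^\star,\m{VB}^\star,\m C^\star})\|_F^2 .
\end{aligned}
\end{equation}

\subsection{Related Work}

\noindent{\bf Recovery from coupled views:}
The argument of \cite{prema} follows that of Kanatsoulis {\em et al.} \cite{hsr} for hyperspectral images. Theorem~\ref{thm:unique} gives $\m A$ and $\m B$, and a linear system gives $\m C$. Our last step is a coordinate-free form of this linear system. Pr\'evost {\em et al.} \cite{prevost} pointed out that coupled views can determine a tensor without determining its factors.

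\vspace{3pt}
\noindent{\bf Generic uniqueness:}
Kruskal's theorem \cite{kruskal} has elementary proofs, but it only reaches ranks linear in the dimensions. Chiantini and Ottaviani \cite{co} reach quadratic ranks through Terracini's lemma and an induction on a four-parameter version of weak defectivity. Another route combines the short dimension argument of Taveira Blomenhofer and Casarotti \cite{bc} with a theorem of Massarenti and Mella \cite{mm}, which passes from dimensions to uniqueness by a study of tangential contact loci.

The closest argument to ours is due to Bocci, Chiantini, and Ottaviani \cite[Theorem~6.1]{bco}, who extend a result of Strassen \cite{strassen}. They also split off one slab. They then apply a generalized trisecant lemma to that slab, and conclude with the tangency criterion of \cite{co}, which rests on Terracini's lemma and semicontinuity. We use the slab only to eliminate members of a finite list of subspaces, which requires none of these tools. The geometric methods give better constants for large balanced tensors, and we claim no new range of uniqueness.

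\vspace{3pt}
\noindent{\bf Other ingredients:}
That a little extra data turns finitely many solutions into one is a familiar principle in matrix and tensor completion \cite{pbn,aw}. Assigning groups of terms to blocks of slabs is the splitting method; see \cite{strassen,aop}. We split only once. For a view with two slabs we use the classical matrix pencil argument, usually credited to Jennrich \cite{harshman,lra}. The two lemmas of Appendix~\ref{app:generic} are standard, and we include their proofs.

\section{Proposed Approach: One Spare Slab}
\label{sec:proposed}

\subsection{Identifiability Analysis}

\begin{proposition}[{\cite[Proposition~1]{prema}}]\label{prop:main}
Let $(\m A,\m B,\m C)$ have an absolutely continuous joint distribution. Let $\m U,\m V,\m W$ have full row rank, with $K_w\ge2$ unless $R=1$. Suppose that each frontal slab of $\ten Y^c$ has at least $R$ observed entries, and that
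\[
R\le\tfrac1{16}\min\{IJ,\ IK_w,\ JK_w,\ 16I_uJ_v\}.
\]
Then, almost surely, every minimizer of \eqref{eq:cost} satisfies $\cpd{\m A^\star,\m B^\star,\m C^\star}=\ten X$.
\end{proposition}

\noindent{\bf Proof sketch:}
Reserve one slab of $\ten Y^t$ and arrange the others in pairs. Consider factors for which each pair carries its own small group of terms. At such a point, two projections isolate each group and show that the Jacobian has full column rank once the scaling is fixed. For almost all factors, the paired slabs therefore allow only finitely many subspaces $\cS^\star$. The spare slab is a random element of $\cS$ that must lie in $\cS^\star$, and this forces $\cS^\star=\cS$. Finally, each slab of the estimate lies in the $R$-dimensional space $\cS$, where $R$ observations determine it. Appendix~\ref{app:proof} gives the full proof, including the cases with too few slabs to form a pair and keep a spare.

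\subsection{Role of the Assumptions}
The full row rank condition and the condition on $K_w$ are not written in \cite{prema}, but the proof there needs both. The first is a hypothesis of \cite[Lemma~1]{hsr}, which that proof invokes. The second is needed for Theorem~\ref{thm:unique}. Neither can be omitted from the statement, as we now show.

\vspace{3pt}
\noindent{\bf A single temporal aggregate:}
Take $I=J=32$, $K=R=2$, and $\m W=[1\ \ 1]$, so that the rank bound holds. Observe the same two positions in both slabs of $\ten Y^c$, and let $\Lambda(\m M)\in\R^2$ list these entries of $\m{UMV}^T$. With $[d_1\ \ d_2]=\m{WC}$, the only slab of $\ten Y^t$ equals
\[
\m Y=\m a_1(d_1\m b_1-\tau d_2\m b_2)^T+(\m a_2+\tau\m a_1)(d_2\m b_2)^T
\]
for every $\tau$. Let $\cS_\tau$ be the span of these two summands. Almost surely, $\Lambda$ is bijective on $\cS_0=\cS$ (Lemma~\ref{lem:indep}), and hence on $\cS_\tau$ for small $\tau\ne0$. Choose $\m X_k^\star\in\cS_\tau$ with $\Lambda(\m X_k^\star)=\Lambda(\m X_k)$. Then $\m X_1^\star+\m X_2^\star-\m Y$ lies in $\cS_\tau\cap\ker\Lambda=\{\m 0\}$, so $\ten X^\star$ has a two-term decomposition of zero cost. Yet $\ten X^\star\ne\ten X$ almost surely, because the slabs of $\ten X$ span $\cS\ne\cS_\tau$.

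\vspace{3pt}
\noindent{\bf Dependent aggregates:}
The same construction applies when $K=3$ and $\m W$ has two rows, both equal to $[1\ \ 1\ \ 1]$. Thus only independent aggregates can be counted.

\section{Conclusions}
\label{sec:con}
We gave an elementary proof that two aggregated views determine a generic low-rank tensor under the bounds of \cite{prema}. Three observations replace the geometric theory:
\begin{itemize}
\item {\bf Subspace:} recovery needs only the span of the matrices $\m a_r\m b_r^T$.
\item {\bf Finiteness:} one Jacobian computation leaves finitely many candidates for this span.
\item {\bf Selection:} one more slab picks the correct candidate.
\end{itemize}

\appendices

\section{Two Generic Properties}
\label{app:generic}

\begin{lemma}\label{lem:indep}
Let $\Lambda$ be a linear map on $\R^{I\times J}$ of rank at least $n$. Then $\Lambda(\m a_1\m b_1^T),\dots,\Lambda(\m a_n\m b_n^T)$ are linearly independent for almost every choice of the vectors $\m a_r,\m b_r$.
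\end{lemma}

\begin{IEEEproof}
Rank-one matrices span $\R^{I\times J}$, so some $n$ of them have independent images. Full column rank at one point gives full column rank almost everywhere.
\end{IEEEproof}

\begin{lemma}\label{lem:finite}
Let $\Phi:\R^n\to\R^N$ be a polynomial map whose Jacobian has rank $n$ at some point. Then, for almost every $\theta$, only finitely many $\theta^\star$ satisfy $\Phi(\theta^\star)=\Phi(\theta)$.
\end{lemma}

\begin{IEEEproof}
Keep only $n$ components of $\Phi$ whose gradients are independent at that point; this can only add solutions. By the inverse function theorem, the image of $\Phi$ now contains an open subset of $\R^n$. So $q(\Phi(\theta))$ is a nonzero polynomial in $\theta$ whenever $q$ is a nonzero polynomial.

Any $n+1$ polynomials in $n$ variables satisfy a nontrivial polynomial relation. Indeed, their $h^{n+1}$ products with all exponents below $h$ lie in a space of dimension $O(h^n)$. Applying this to $\theta_i,\Phi_1,\dots,\Phi_n$ gives, for each $i$, an identity
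\[
\sum_j q_{ij}(\Phi(\theta))\,\theta_i^{\,j}\equiv0
\]
in which some polynomial $q_{ij}$ is nonzero. For almost every $\theta$, each polynomial $t\mapsto\sum_jq_{ij}(\Phi(\theta))\,t^j$ is therefore nonzero. If $\Phi(\theta^\star)=\Phi(\theta)$, then $\theta_i^\star$ is one of its finitely many roots.
\end{IEEEproof}

\section{Derivation of the Jacobian Rank}
\label{app:jac}
For $\m E\in\R^{2p\times R}$, define the polynomial map
\[
\Phi(\m A,\m B,\m E)=\Big(\cpd{\m A,\m B,\m E},\ \big(\|\m a_r\|^2,\|\m b_r\|^2\big)_{r=1}^R\Big).
\]
The norms are included to fix the scaling of the factors.

\begin{lemma}\label{lem:jac}
Let $m=\lfloor\min\{I,J\}/2\rfloor$. If $R\le pm$ and $R\le IJ/4$, then the Jacobian of $\Phi$ has full column rank at some point.
\end{lemma}

\begin{IEEEproof}
{\em The point.} Divide $\{1,\dots,R\}$ into $p$ groups, possibly empty, of size at most $m$. Give each group $G$ two rows of $\m E$. In column $s$, these rows have the entries $1$ and $s$ if $s\in G$, and zeros otherwise. Let $\m P_G$ and $\m Q_G$ be the orthogonal projectors with kernels $\spn\{\m a_s\}_{s\in G}$ and $\spn\{\m b_s\}_{s\in G}$. Choose $\m A,\m B$ so that, for every group $G$,
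\begin{enumerate}
\item[(i)] $\{\m a_s\}_{s\in G}$ is independent, and so is $\{\m b_s\}_{s\in G}$;
\item[(ii)] $\{\m P_G\m a_s\m b_s^T\m Q_G\}_{s\notin G}$ is independent.
\end{enumerate}
Almost every choice will do. For (ii), fix the columns in $G$ and apply Lemma~\ref{lem:indep} to $\m M\mapsto\m P_G\m M\m Q_G$, whose rank is at least $(I-m)(J-m)\ge IJ/4\ge R$.

{\em The kernel.} Take a vector in the kernel of the Jacobian, and let $\m x_s,\m y_s$ be its components that perturb $\m a_s,\m b_s$. Differentiating the norms gives $\m x_s\perp\m a_s$ and $\m y_s\perp\m b_s$. Fix a group $G$, and let $\m z,\m z'\in\R^R$ be the perturbations of its two rows of $\m E$. Differentiating its two slabs gives
\begin{equation}\label{eq:kernel}
\begin{aligned}
\sum_{s\in G}(\m x_s\m b_s^T+\m a_s\m y_s^T)+\sum_{s=1}^Rz_s\,\m a_s\m b_s^T&=\m 0,\\
\sum_{s\in G}s\,(\m x_s\m b_s^T+\m a_s\m y_s^T)+\sum_{s=1}^Rz'_s\,\m a_s\m b_s^T&=\m 0.
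\end{aligned}
\end{equation}
Multiplying by $\m P_G$ on the left and $\m Q_G$ on the right removes every term with $s\in G$. By (ii), $z_s=z'_s=0$ for $s\notin G$.

Now fix $r\in G$. By (i), there is a vector $\m v$ with $\m b_r^T\m v=1$ and $\m b_s^T\m v=0$ for all other $s\in G$. Put $\eta_s=\m y_s^T\m v$. Multiplying \eqref{eq:kernel} by $\m v$ gives
\begin{equation}\label{eq:vector}
\begin{aligned}
\m x_r+\sum_{s\in G}\eta_s\m a_s+z_r\m a_r&=\m 0,\\
r\,\m x_r+\sum_{s\in G}s\,\eta_s\m a_s+z'_r\m a_r&=\m 0.
\end{aligned}
\end{equation}
Subtract $r$ times the first line from the second. By (i), $(s-r)\eta_s=0$ for all $s\in G\setminus\{r\}$. The first line then makes $\m x_r$ a multiple of $\m a_r$, and $\m x_r\perp\m a_r$ gives $\m x_r=\m 0$. The same argument for the transpose of \eqref{eq:kernel} gives $\m y_r=\m 0$. This holds for all $r\in G$, so \eqref{eq:kernel} and (i) give $\m z=\m z'=\m 0$. Since $G$ was arbitrary, the kernel is zero.
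\end{IEEEproof}

\section{Proof of Proposition~\ref{prop:main}}
\label{app:proof}
We first show that the temporal view determines $\cS$.

\begin{lemma}\label{lem:span}
Let $R\le\frac1{16}\min\{IJ,IL,JL\}$, with $L\ge2$ unless $R=1$. For almost every $(\m A,\m B,\m D)$, we have $\dim\cS=R$, and every decomposition $\cpd{\m A^\star,\m B^\star,\m D^\star}$ of $\ten Y=\cpd{\m A,\m B,\m D}$ into $R$ terms has $\cS^\star=\cS$.
\end{lemma}

\begin{IEEEproof}
Lemma~\ref{lem:indep} gives $\dim\cS=R\ge\dim\cS^\star$, so it suffices to show $\cS\subseteq\cS^\star$. By \eqref{eq:slab}, every slab of $\ten Y$ lies in $\cS^\star$.

\vspace{3pt}
{\em Main case: $L\ge3$ and $I,J\ge2$.}
Let $p=\lfloor(L-1)/2\rfloor$. Then $p\ge L/4$ and $m\ge\min\{I,J\}/4$, so $pm\ge R$ and Lemma~\ref{lem:jac} applies. Let $\m E$ and $\m E^\star$ be the first $2p$ rows of $\m D$ and $\m D^\star$. By Lemma~\ref{lem:finite}, the set $\Phi^{-1}(\Phi(\theta))$ is finite for almost every $\theta=(\m A,\m B,\m E)$. Fix such a $\theta$ for which also $\dim\cS=R$ and $\m E\ne\m 0$.

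Any competing decomposition can be rescaled so that $\|\m a_r^\star\|=\|\m a_r\|$ and $\|\m b_r^\star\|=\|\m b_r\|$ for all $r$, without changing its sum or $\cS^\star$. (If $\m a_r^\star\m b_r^{\star T}=\m 0$, first rewrite that term as $\m a_s^\star\circ\m b_s^\star\circ\m 0$, where term $s$ is nonzero.) Then $\Phi(\m A^\star,\m B^\star,\m E^\star)=\Phi(\theta)$. Hence $\cS^\star$ belongs to a finite list of subspaces that depends only on $\theta$.

Row $2p+1$ of $\m D$ is not part of $\theta$. As it ranges over $\R^R$, the spare slab $\m Y_{2p+1}$ ranges linearly over all of $\cS$. If a listed subspace does not contain $\cS$, then the rows that put $\m Y_{2p+1}$ in it form a proper subspace of $\R^R$. For every row outside these finitely many proper subspaces, $\m Y_{2p+1}\in\cS^\star$ thus implies $\cS\subseteq\cS^\star$. Fubini's theorem completes this case.\footnote{The exceptional set is measurable. It is the projection of a set defined by finitely many conditions of the form $f=0$ or $f\ne0$ with $f$ polynomial, so it is a countable union of compact sets.}

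\vspace{3pt}
{\em One dimension equals $1$.}
The hypotheses give $R\le L$. So $\m D$ has full column rank almost everywhere, and the slabs of $\ten Y$ already span $\cS$.

\vspace{3pt}
{\em Two slabs: $L=2$.}
Here $R\le\min\{I,J\}$. Almost everywhere, $\m Y_1$ has rank $R$ and the ratios $\lambda_r=d_{2r}/d_{1r}$ are distinct. Write $\m Y_\ell=\m A\m\Delta_\ell\m B^T$ with $\m\Delta_\ell$ diagonal. Since $\m Y_1$ has rank $R$, so do $\m A$, $\m\Delta_1$, and $\m B$. Thus $\m Y_1\m Y_1^\dagger\m Y_1=\m Y_1$ gives $\m B^T\m Y_1^\dagger\m A=\m\Delta_1^{-1}$, and
\[
(\m Y_2\m Y_1^\dagger)^j\,\m Y_1=\sum_{r=1}^R\lambda_r^j\,d_{1r}\,\m a_r\m b_r^T,\qquad 0\le j<R.
\]
These matrices span $\cS$, by the Vandermonde determinant. The identity used only the rank of $\m Y_1$, so it also holds for the starred factors. The same matrices therefore lie in $\cS^\star$.
\end{IEEEproof}

\vspace{3pt}
\begin{IEEEproof}[Proof of Proposition~\ref{prop:main}]
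By absolute continuity, we may discard null sets of $(\m A,\m B,\m C)$. The linear map $\m C\mapsto\m D=\m{WC}$ is onto, so preimages of null sets are null, and Lemma~\ref{lem:span} applies to $\ten Y^t$ with $L=K_w$.

Let $\Lambda_k(\m M)$ list the entries of $\m{UMV}^T$ at the positions observed in slab $k$ of $\ten Y^c$. The map $\m M\mapsto\m{UMV}^T$ is onto, so $\Lambda_k$ has rank at least $R$. By Lemma~\ref{lem:indep}, almost surely every $\Lambda_k$ is injective on $\cS$.

The true factors have zero cost in \eqref{eq:cost}, so every minimizer does too. Let $\ten X^\star=\cpd{\m A^\star,\m B^\star,\m C^\star}$. The vanishing of the first term gives $\cS^\star=\cS$, so $\m X_k^\star-\m X_k\in\cS$. The vanishing of the second gives $\Lambda_k(\m X_k^\star-\m X_k)=\m 0$. Hence $\m X_k^\star=\m X_k$ for every $k$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:unique}}
\label{app:unique}
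This appendix is not needed for Proposition~\ref{prop:main}. Order the modes so that $J$ is the smallest dimension. Then $I,L\ge4$. With $p=\lfloor(L-1)/2\rfloor$, the following hold almost everywhere: the Jacobian of $\Phi$ has full column rank, no two columns of $\m A$ are parallel, and Lemma~\ref{lem:span} applies both as stated and with the first and third modes exchanged.

Let $\m a^\star\circ\m b^\star\circ\m d^\star$ be a term of a competing decomposition. It is nonzero, since both spans in Lemma~\ref{lem:span} have dimension $R$. The lemma also provides coefficients with
\[
\m a^\star\circ\m b^\star=\sum_r\alpha_r\,\m a_r\circ\m b_r,\qquad
\m b^\star\circ\m d^\star=\sum_r\beta_r\,\m b_r\circ\m d_r .
\]
Write $\beta_r\m a^\star=\m x_r+t_r\m a_r$ with $\m x_r\perp\m a_r$. Subtracting the two resulting expansions of the term gives
\[
\sum_r\m x_r\circ\m b_r\circ\m d_r+\sum_r\m a_r\circ\m b_r\circ(t_r\m d_r-\alpha_r\m d^\star)=\ten 0 .
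\]
On the first $2p$ slabs, this describes a kernel vector of the Jacobian, so every $\m x_r$ is zero. Thus $\m a^\star$ is parallel to $\m a_r$ whenever $\beta_r\ne0$. It follows that exactly one $\beta_r$ is nonzero, and the term is a multiple of $\m a_r\circ\m b_r\circ\m d_r$. Since $\cS^\star=\cS$, every index $r$ arises from exactly one competing term. The true terms are linearly independent, so all the multiples equal $1$.\hfill$\blacksquare$

\end{document}
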